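# Sharp High-Dimensional Limits on Constraint Tightening in Chance-Constrained Planning from Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much extra safety margin is unavoidable when Gaussian obstacle faces, each with $n$ coefficients, are learned from $N_s$ samples. The margin is measured in standard deviations, in the worst case over problems with $N_p$ candidate plans. We let $n\to\infty$ with the number of faces, the risk and the confidence fixed. Suppose the joint covariance is known, or is diagonal and $\log n=o(N_s)$. With $q=\lim(1-N_p^{-2/n})>0$, the best safe reformulation of the constraints needs the margin $\sqrt{qn/N_s}$. The best planner needs $\sqrt{q(1-q)n/N_s}$ for $q\le 1/2$, and $\frac12\sqrt{n/N_s}$ for larger $q$. For arbitrary sets of plans, reformulating the constraints therefore loses exactly a factor of two. The optimal planner is not shown to be computationally efficient. For unrestricted covariance, arbitrary sets of plans and $n=o(N_s)$, we also find the sharp constant for reformulations, and show that no planner gains more than a constant factor at confidence $3/4$ or higher.

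## I. INTRODUCTION

A vehicle that learns its surroundings from data must keep more clearance than one that knows their distribution. Too little extra clearance invalidates the prescribed collision risk, while too much removes useful trajectories. It is therefore important to know the smallest amount that suffices.

Lefkopoulos and Kamgarpour [1] address this for Gaussian obstacle faces in a mixed-integer planning problem. Following [2], they bound the errors of the sample moments and tighten each constraint until every remaining trajectory is safe with high confidence. Smaller tightenings were proposed in [3] for the variance and in [4] for the mean, using dimension-free bounds that hold at each fixed state. These are sufficient conditions, and they leave open how much better another method could do.

Other work exploits the fact that only one decision has to be certified. In [5], feasibility is validated along a path of candidate solutions, and performance is compared with the best point of that path. In statistics, the cost of simultaneous inference on exponentially many Gaussian contrasts is bounded in [6], and [7] reduces this cost when few contrasts are plausible winners. For linear optimization with an estimated Gaussian objective, [8, Prop. 2.1] places the minimax regret between $1-1/\sqrt2$ and $2$ times a scaled Gaussian width. The sharp constants of [8] are local and in fixed dimension. To our knowledge, the exact high-dimensional cost of certifying one decision, compared with certifying a feasible set, has not been determined.

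We determine both costs for known or diagonal covariance (Theorem 2). The cost for a planner stops growing at $2^{n/2}$ plans, whereas the cost for a reformulation grows to twice that value. The main tool is a sharp bound on how fast the entropy of a Gaussian mixture changes when its centers move. Lipschitz bounds of order $\sqrt n$ for bounded centers are due to Polyanskiy and Wu [9]. Ours needs no bound on the centers and accounts for the number of directions of motion. For the unrestricted covariances of [1], with $n=o(N_s)$, we prove that one second-order cone constraint per face is an asymptotically minimax reformulation (Theorem 3). The lower bounds use one time step, one known obstacle and one uncertain face.

*Notation:* The Euclidean and operator norms are written $\|\cdot\|$, and $\Psi^{-1}$ is the standard normal quantile function. Differential entropy is $H$, relative entropy is $D$, and logarithms are natural. The symbols $o_P$ and $O_P$ denote orders in probability. We put $\omega:=\sqrt{n/N_s}$.

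## II. PROBLEM STATEMENT

### A. Plans and safety levels

In [1], a plan consists of an input sequence and of binary variables that select faces of the obstacles. Let $K$ be the total number of uncertain faces over the horizon. Boole's inequality assigns each face the risk $\epsilon/K$, where $\epsilon<1/2$, and we write $\kappa:=\Psi^{-1}(1-\epsilon/K)>0$.

We keep only the structure that matters for estimation. An *instance* consists of a compact metric space $\mathcal P$ of plans, a continuous cost $J$, and continuous maps $x_1,\dots,x_K:\mathcal P\to\mathbb R^n$. Here $x_k(p)$ is the relevant state with a $1$ appended, or is zero if plan $p$ switches face $k$ off. This includes the mixed-integer programs of [1] and finite libraries of maneuvers.

**Assumption 1.** The face coefficients $(d_1,\dots,d_K)\in\mathbb R^{nK}$ are jointly Gaussian, with unknown mean $\mu$ and covariance $\Sigma\succ0$. We observe $N_s$ independent samples of this vector.

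The sample mean is $\hat\mu$, and the blocks belonging to face $k$ are $\mu_k$ and $\Sigma_k$. We consider three models: $\Sigma$ is known, unknown and diagonal, or unrestricted.

A plan *has level* $\ell$ in the environment $\theta=(\mu,\Sigma)$ if

$$\mu_k^\top x_k(p)\ge \ell\,\|\Sigma_k^{1/2}x_k(p)\|,\qquad k=1,\dots,K. \tag{1}$$

It is *safe* if it has level $\kappa$. This is the property guaranteed in [1, Theorem 1], and for $K=1$ it is the original chance constraint. Let $J_\theta(\ell)$ be the least cost of a plan of level $\ell$, or $\infty$ if there is none.

### B. Reformulations and planners

Fix $\beta\in(0,1/2)$. All procedures are measurable, may be randomized, and may depend on the instance. Their guarantees must hold in every environment of the model.

A *reformulation with back-off* $\Delta$ maps the samples to a set $\hat{\mathcal P}\subseteq\mathcal P$ such that:

- **(R1)** With probability at least $1-\beta$, all plans in $\hat{\mathcal P}$ are safe.
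- **(R2)** Each fixed plan of level $\kappa+\Delta$ belongs to $\hat{\mathcal P}$ with probability at least $1-\beta$.

The tightened constraints of [1] are designed to give (R1), and (R2) measures conservatism. No particular form of $\hat{\mathcal P}$ is required.

A *planner with back-off* $\Delta$ returns either a plan or the symbol $\varnothing$, which means that it declines to act and has cost $\infty$. With probability at least $1-\beta$, its output $\hat p$ must satisfy

$$\hat p\text{ is safe or equals }\varnothing,\qquad J(\hat p)\le J_\theta(\kappa+\Delta). \tag{2}$$

Minimizing $J$ over a closed reformulation gives (2) with probability at least $1-2\beta$. Conversely, a certified decision can be described as robust optimization over some confidence set [10], but the resulting feasible set need not satisfy (R2).

Let $\Delta_R$ and $\Delta_P$ be the infimal back-offs of reformulations and planners, in the worst case over instances with at most $N_p$ plans. A known covariance counts as part of the instance. Define

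$$q:=1-N_p^{-2/n},\qquad \psi(q):=\begin{cases}\sqrt{q(1-q)},&q\le 1/2,\\ 1/2,&q\ge 1/2.\end{cases}$$

We allow $N_p=\infty$, which places no restriction on $\mathcal P$ and gives $q=1$.

## III. POSTERIOR SAMPLING APPROACH

A reformulation must protect against the direction in which the estimation error is worst. We show that a plan which is optimal for a posterior sample is less aligned with this error. The use of exchangeability between the truth and a posterior sample is standard in the analysis of Thompson sampling [11]. A minimax theorem will then remove the prior.

### A. Entropy and concentration inequalities

**Lemma 1.** *Let $(w,a)$ be a finitely supported random pair in $\mathbb R^n\times\mathbb R^n$, where $\|a\|\le1$ and $a$ takes at most $N_p$ values. Let $g\sim\mathcal N(0,I)$ be independent of it. Then $h(s):=H(w+sa+g)$ satisfies*

$$|h'(s)|\le\psi(q)\sqrt n\qquad\text{for all }s\in\mathbb R.$$

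*Proof:* We first compute two derivatives. It suffices to do so at $s=0$, since $w$ can be replaced by $w+sa$.

Let $Y=w+g$ have density $f$, and put $F=\log f$ and $\bar a(y)=\mathbb E[a\mid Y=y]$. Let $C$ be the conditional covariance of $(a,g)$ given $Y$, with blocks $C_a$, $C_{ag}$ and $C_g$. Differentiating the finite Gaussian mixture gives

$$\nabla F=-\mathbb E[g\mid Y],\qquad \nabla^2F=C_g-I,\qquad \nabla\bar a=-C_{ag},$$

$$\partial_sf=-\operatorname{div}(f\bar a),\qquad \partial_s^2f=\sum_{i,j}\partial_i\partial_j\big(f\,\mathbb E[a_ia_j\mid Y]\big).$$

Gaussian decay justifies all integrations by parts. Since $\mathbb E\,a^\top g=0$, we obtain

$$h'=\mathbb E\,\bar a^\top g=-\mathbb E(a-\bar a)^\top g=-\mathbb E\operatorname{tr}C_{ag}, \tag{3}$$

$$h''=-\mathbb E(\operatorname{div}\bar a+\bar a^\top\nabla F)^2-\mathbb E\,a^\top\nabla^2F\,a.$$

Two more integrations by parts give

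$$\mathbb E(\operatorname{div}\bar a+\bar a^\top\nabla F)^2=\mathbb E\big[\operatorname{tr}((\nabla\bar a)^2)-\bar a^\top\nabla^2F\,\bar a\big].$$

With $v:=\mathbb E\|a-\bar a\|^2$, it follows that

$$h''=v-\mathbb E\big[\operatorname{tr}(C_aC_g)+\operatorname{tr}(C_{ag}^2)\big]. \tag{4}$$

This is an instance of the Hessian formulas for Gaussian channels in [12].

Next we bound both derivatives. By (3), $h'=\mathbb E\,(v\bar a-(1-v)(a-\bar a))^\top g$. The vectors $\bar a$ and $a-\bar a$ are orthogonal in $L^2$, and $\mathbb E\|\bar a\|^2\le1-v$. The Cauchy–Schwarz inequality therefore gives

$$(h')^2\le n\,v(1-v)\le n/4. \tag{5}$$

Define $r(s)\in[0,1/2]$ by $(h')^2=n\,r(1-r)$. Then (5) implies $v\le1-r$.

Let $B=C^{1/2}\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]C^{1/2}$. This symmetric matrix has at most $n$ eigenvalues of each sign, so $(\operatorname{tr}B)^2\le n\operatorname{tr}(B^2)$. Moreover, $\operatorname{tr}B=2\operatorname{tr}C_{ag}$, and $\operatorname{tr}(B^2)$ is twice the bracket in (4). By (3) and Jensen's inequality,

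$$h''\le v-\frac{2(h')^2}{n}\le(1-r)(1-2r). \tag{6}$$

If $N_p=\infty$, (5) proves the lemma. Otherwise, $h(s)$ is the constant $H(w+g\mid a)$ plus the mutual information between $a$ and $w+sa+g$. Hence $h$ varies by at most $\log N_p$ over $\mathbb R$.

If $h'(0)\ne0$, we may assume $h'(0)>0$ by changing the sign of $a$. Fix $0<r_1<r_2<r(0)$. As $h$ is bounded, $h'$ cannot stay above a positive constant on $(-\infty,0]$. There is thus an interval on which $h'>0$ and $r$ goes from $r_1$ to $r_2$ while staying in $[r_1,r_2]$. On this interval, (6) gives

$$n(1-2r)r'=2h'h''\le2h'(1-r)(1-2r).$$

Thus $h'\ge \frac n2\,\frac{r'}{1-r}$, and integration yields $\log N_p\ge\frac n2\log\frac{1-r_1}{1-r_2}$. Letting $r_1\downarrow0$ and $r_2\uparrow r(0)$ shows that $r(0)\le q$. Since also $r(0)\le 1/2$, the claim follows. ∎

By (3), Lemma 1 bounds the expected alignment of a posterior sample of $a$ with the noise. Safety requires a tail bound. We obtain one by Marton's method of conditioning on the bad event [13], together with Talagrand's inequality [14]. The latter states that a law $Q$ on $\mathbb R^n$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $2D(Q\|\mathcal N(0,I))$.

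**Lemma 2.** *Let $\vartheta$ be finitely supported, and let $w(\vartheta)$ and $a(\vartheta)$ be as in Lemma 1. Let $Y=w(\vartheta)+g$, where $g\sim\mathcal N(0,I)$ is independent of $\vartheta$. Given $Y$, draw $\vartheta'$ independently from the posterior. For every $\tau>0$,*

$$\Pr\Big(a(\vartheta')^\top g>\psi(q)\sqrt n+2\sqrt{\tau\sqrt n}+4\tau\Big)\le e^{-\tau^2/2}.$$

*Proof:* Write $a=a(\vartheta)$ and $g'=Y-w(\vartheta')$. By exchangeability, we may prove the bound for $a^\top g'$. Let $\pi(\cdot\mid y)$ be the posterior and $F$ the log-density of $Y$. For all $y,b\in\mathbb R^n$,

$$\log\sum_{j}\pi(j\mid y)\,e^{b^\top(y-w(j))}=F(y-b)-F(y)+\tfrac12\|b\|^2. \tag{7}$$

Suppose the event has probability greater than $e^{-\tau^2/2}$, and let $Q$ be the law of $(\vartheta,g,\vartheta')$ conditioned on it. The relative entropy of $Q$ from the original law is at most $\tau^2/2$. By the chain rule it equals $u_1+u_2+u_3$, where the three nonnegative terms belong to $\vartheta$, to $g$ given $\vartheta$, and to $\vartheta'$ given $(\vartheta,g)$.

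All expectations below are under $Q$, while $F$ and $\pi$ keep their original meaning. Applying Talagrand's inequality for each value of $\vartheta$ gives a standard Gaussian $\tilde g$, independent of $\vartheta$, with $\mathbb E\|g-\tilde g\|^2\le\tau^2$. We take it conditionally independent of $\vartheta'$ given $(\vartheta,g)$.

Put $\tilde Y=w(\vartheta)+\tilde g$, draw $\vartheta''$ from $\pi(\cdot\mid\tilde Y)$, and let $g''=\tilde Y-w(\vartheta'')$. By data processing, the law of $\tilde Y$ has relative entropy at most $u_1$ from the original law of $Y$. Under the original law, $g'$ is standard Gaussian. Hence both $g'$ and $g''$ now have relative entropy at most $\tau^2/2$ from $\mathcal N(0,I)$. By Talagrand's inequality, their $L^2$ norms are at most $\sqrt n+\tau$.

Fix $\lambda>0$. Apply the Gibbs variational inequality to (7), with $y=Y$ and $b=\lambda a+g-\tilde g$. Since $Y-b=\tilde Y-\lambda a$,

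$$\lambda\,\mathbb E\,a^\top g'\le\mathbb E[F(\tilde Y-\lambda a)-F(Y)]+u_3+\tfrac12(\lambda+\tau)^2+\tau(\sqrt n+\tau). \tag{8}$$

Jensen's inequality in (7), with $y=\tilde Y$ and $b=\tilde g-g$, gives

$$\mathbb E[F(\tilde Y)-F(Y)]\le\tau(\sqrt n+\tau)+\tfrac12\tau^2. \tag{9}$$

For a Gaussian mixture $Z$, the quantity $-\mathbb EF(Z)$ is $H(Z)$ plus the relative entropy of its law from the original law of $Y$. As $\tilde g$ is independent of $\vartheta$, Lemma 1 applies and yields

$$\mathbb E[F(\tilde Y-\lambda a)-F(\tilde Y)]\le H(\tilde Y)-H(\tilde Y-\lambda a)+u_1\le\lambda\psi(q)\sqrt n+u_1. \tag{10}$$

Combining (8)–(10),

$$\mathbb E\,a^\top g'\le\psi(q)\sqrt n+\tau+\frac\lambda2+\frac{4\tau\sqrt n+7\tau^2}{2\lambda}.$$

For $\lambda^2=4\tau\sqrt n+7\tau^2$, the right side is below the threshold in the statement, because $1+\sqrt7<4$. This contradicts the definition of $Q$. ∎

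### B. Constructing the planner

We use the Wald–Le Cam minimax theorem in the following form [15, §§42–46]. Consider a dominated family of distributions, a compact metric decision space, and a bounded loss that is lower semicontinuous in the decision. Then some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors.

**Theorem 1.** *Let Assumption 1 hold with $\Sigma$ known, and put $\tau=\sqrt{2\log(8K/\beta^2)}$. For every $\kappa>0$ and every instance with at most $N_p$ plans, there is a planner that uses only $\hat\mu$ and has back-off*

$$\Delta=\frac{\psi(q)\sqrt n+2\sqrt{\tau\sqrt n}+5\tau}{\sqrt{N_s}}.$$

*Proof:* Add $\varnothing$ to $\mathcal P$ as an isolated point. The outputs satisfying (2) form a closed set, so the indicator of failure is lower semicontinuous. It suffices to attain average failure probability at most $\beta$ under each finitely supported prior on $\mu$.

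For each $\mu$ in the support, let $p(\mu)$ be a cheapest plan of level $\kappa+\Delta$, or $\varnothing$ if there is none. Draw $L=\lfloor2/\beta\rfloor$ independent samples from the posterior given $\hat\mu$, and return the cheapest of the corresponding outputs. The true mean and these samples are exchangeable. The cost condition in (2) thus fails with probability at most $1/(L+1)\le\beta/2$.

For safety, fix one posterior sample $\mu'$ and one face $k$. Put

$$w(\mu)=\sqrt{N_s}\,\Sigma_k^{-1/2}\mu_k,\qquad Y=\sqrt{N_s}\,\Sigma_k^{-1/2}\hat\mu_k=w(\mu)+g=w(\mu')+g'.$$

Let $a(\mu)$ be the unit vector along $\Sigma_k^{1/2}x_k(p(\mu))$, or zero if that vector vanishes. If $p(\mu)=\varnothing$, use an arbitrary fixed plan in this definition. Then $a$ takes at most $N_p$ values. If the plan $p(\mu')$ violates safety at face $k$, then

$$a(\mu')^\top g-a(\mu')^\top g'>\Delta\sqrt{N_s}. \tag{11}$$

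The pair $(\mu',\hat\mu)$ has the same law as $(\mu,\hat\mu)$. Hence $g'$ is standard Gaussian and independent of $\mu'$, and $\Pr(-a(\mu')^\top g'>\tau)\le e^{-\tau^2/2}$.

For the other term, let $R=\hat\mu-\Sigma_{\cdot k}\Sigma_k^{-1}\hat\mu_k$, where $\Sigma_{\cdot k}$ is the $k$-th block column of $\Sigma$. The noise $g$ is independent of $(\mu,R)$, and observing $\hat\mu$ is equivalent to observing $(R,Y)$. Conditionally on $R$, Lemma 2 therefore applies to $a(\mu')^\top g$.

Thus (11) has probability at most $2e^{-\tau^2/2}$. Summing over faces and posterior samples gives $2KLe^{-\tau^2/2}\le\beta/2$. ∎

**Corollary 1.** *Let $\Sigma$ be unknown and diagonal. Fix $K,\kappa,\beta$, and let $n\to\infty$ with $\log n=o(N_s)$. Then $\Delta_P\le(\psi(q)+o(1))\,\omega$.*

*Proof:* Let $\hat\Sigma$ be the diagonal matrix of sample variances, rounded to integer powers of $1+1/N_s$. It takes countably many values and is independent of $\hat\mu$. By chi-squared concentration, with probability at least $1-\beta/2$,

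$$\max_i|\Sigma_{ii}/\hat\Sigma_{ii}-1|\le\rho,\qquad\text{where }\rho=O\big(\sqrt{\log n/N_s}\big). \tag{12}$$

Run the planner of Theorem 1 for covariance $\hat\Sigma$, safety level $\kappa'=\kappa\sqrt{1+\rho}$ and failure probability $\beta'=\frac14\beta^2e^{-nK\rho^2}$. Since $\log(1/\beta')=o(n)$, its back-off is $\Delta'=(\psi(q)+o(1))\omega$.

Condition on a value of $\hat\Sigma$ that satisfies (12). The likelihood ratio of $\mathcal N(\mu,\Sigma/N_s)$ to $\mathcal N(\mu,\hat\Sigma/N_s)$ has second moment

$$\prod_i\big(1-(\Sigma_{ii}/\hat\Sigma_{ii}-1)^2\big)^{-1/2}\le e^{nK\rho^2}$$

for large $n$. By Cauchy–Schwarz, the guarantee for $(\mu,\hat\Sigma)$ fails under the true law with probability at most $\beta/2$.

Level $\kappa'$ under $\hat\Sigma$ implies safety under $\Sigma$. Level $(\kappa'+\Delta')/\sqrt{1-\rho}$ under $\Sigma$ implies level $\kappa'+\Delta'$ under $\hat\Sigma$. The claim follows from $\rho\to0$ and $\rho=o(\omega)$. ∎

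## IV. MATCHING LOWER BOUNDS

### A. A one-step planning problem

Put $m=n-1$, and let $a_1,\dots,a_L$ be unit vectors in $\mathbb R^m$. The vehicle moves in one step to a point of the polytope $\operatorname{conv}\{\sqrt m\,a_i\}$. It must avoid the known open polyhedral obstacle

$$\{x:\ a_i^\top x<\sqrt m\text{ for all }i\}.$$

The polytope lies in the ball of radius $\sqrt m$, so the available states are exactly the points $\sqrt m\,a_i$. We identify each plan with its unit vector $a$ and set $x_1(a)=(\sqrt m\,a,1)$. All other faces are switched off, and all plans have cost zero.

For a constant $t>0$, we use the environments

$$\mu_1=\Big(\frac{w}{\sqrt{N_s}},\ \kappa\sqrt n-\frac{tm}{\sqrt{N_s}}\Big),\qquad \Sigma_1=\operatorname{diag}(V,1),$$

where $w\in\mathbb R^m$ and $V\succ0$. The other faces are independent standard Gaussians. The highest level of plan $a$ is

$$\frac{\kappa+\frac mn\,\omega\,\big(a^\top w/\sqrt m-t\big)}{\sqrt{1+\frac mn(a^\top Va-1)}}. \tag{13}$$

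In this section $V=I$. The first $m$ coordinates of $\sqrt{N_s}\,\hat\mu_1$ then form a sufficient statistic $Y\sim\mathcal N(w,I)$. Every procedure can therefore be regarded as a randomized function of $Y$.

We choose the plans by the soft-covering argument of information theory [16], [17], whose short proof we include.

**Lemma 3.** *Fix $0<r<r'<1$ and let $L=\lfloor(1-r')^{-m/2}\rfloor$. There are nonzero $\xi_1,\dots,\xi_L\in\mathbb R^m$ with the following properties as $m\to\infty$. If $\iota$ is a uniform index and $g$ is an independent standard Gaussian, then $\|\xi_\iota\|/\sqrt m\to1$ in probability, and $\sqrt r\,\xi_\iota+\sqrt{1-r}\,g$ is within $o(1)$ of $\mathcal N(0,I)$ in total variation.*

*Proof:* Draw the $\xi_i$ independently from $\mathcal N(0,I)$. Let $\Lambda(\xi,y)$ be the density of $\mathcal N(\sqrt r\,\xi,(1-r)I)$ relative to $\mathcal N(0,I)$, so that $\mathbb E_\xi\Lambda(\xi,y)=1$. Truncate $\Lambda$ at $T=(1-r'')^{-m/2}$, where $r<r''<r'$.

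The truncated part has variance at most $T$. Hence the expected $L^1$ distance of the mixture from $\mathcal N(0,I)$ is at most

$$\sqrt{T/L}+2\Pr\big(\Lambda(\xi_1,\sqrt r\,\xi_1+\sqrt{1-r}\,g)>T\big).$$

In the last probability, $\log\Lambda$ is a sum of $m$ i.i.d. variables with mean $-\frac12\log(1-r)$. Both terms therefore vanish. The expectation of $|\,\|\xi_\iota\|/\sqrt m-1|$ also vanishes, so some realization has both properties. ∎

We also need the standard spherical cap bound $\Pr(a^\top g\ge s\|g\|)\le(1-s^2)^{(m-1)/2}$, valid for unit $a$ and $0\le s\le1$. If $1-L^{-2/m}\to q$, a union bound gives

$$\max_{i\le L}a_i^\top g\le(\sqrt q+o_P(1))\sqrt m. \tag{14}$$

This is the counting bound used in [6]. With $q=1$ it holds for any set of unit vectors.

### B. The exact constants

**Theorem 2.** *Let Assumption 1 hold and fix $K,\kappa$ and $\beta<1/2$. Let $n\to\infty$ and $1-N_p^{-2/n}\to q\in(0,1]$. Suppose that $\Sigma$ is known, or that it is unknown and diagonal with $\log n=o(N_s)$. Then*

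$$\Delta_R=(\sqrt q+o(1))\sqrt{\frac n{N_s}},\qquad \Delta_P=(\psi(q)+o(1))\sqrt{\frac n{N_s}}.$$

*Proof:* *Upper bounds.* Theorem 1 and Corollary 1 cover $\Delta_P$. For $\Delta_R$, fix $\eta>0$ and retain the plans that have level $\kappa+(\sqrt q+\eta)\omega$ for the estimated moments, using the known covariance or its diagonal estimate. The relative variance errors are $O_P(\sqrt{\log n/N_s})$, and so change this threshold by $o_P(\omega)$.

Applying (14) in dimension $n$ to each whitened face gives (R1). For a fixed plan, the standardized error of the mean is $O_P(N_s^{-1/2})=o_P(\omega)$. Thus (R2) holds with $\Delta=(\sqrt q+2\eta)\omega$. These estimates are uniform over instances and environments.

For the lower bounds, fix $0<r<r'<q$ and take $a_i=\xi_i/\|\xi_i\|$ from Lemma 3. For large $n$ there are at most $N_p$ plans.

*Lower bound for reformulations.* Let $g_1,g_2$ be standard Gaussians, independent of each other and of $\iota$, and let

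$$Y=\sqrt r\,\xi_\iota+\sqrt r\,g_1+\sqrt{1-r}\,g_2.$$

This observation has two explanations. In the first, $w=\sqrt r\,\xi_\iota$ and the noise is exactly standard Gaussian. By (13), plan $\iota$ has level $\kappa+(\sqrt r-t+o_P(1))\omega$. If $\Delta\le(\sqrt r-2t)\omega$ along a subsequence, (R2) gives

$$\Pr(a_\iota\in\hat{\mathcal P})\ge1-\beta-o(1).$$

In the second explanation, $w=\sqrt r\,g_1$. The noise is independent of $w$ and, by Lemma 3, within $o(1)$ of standard Gaussian in total variation. Now $a_\iota^\top w=O_P(1)$, so plan $\iota$ is unsafe with probability tending to one. By (R1),

$$\Pr(a_\iota\in\hat{\mathcal P})\le\beta+o(1).$$

The two bounds contradict $\beta<1/2$. Letting $t\downarrow0$ and $r\uparrow q$ proves the claim.

*Lower bound for planners.* Put $\delta=\sqrt{r/(1-r)}$ and $t=r\sqrt{r'/(1-r)}+\eta$, with $\eta>0$. Compare the priors

$$\text{A}:\ w=\delta\,\xi_\iota,\qquad\qquad \text{B}:\ w\sim\mathcal N(0,\delta^2I).$$

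Under B, we have $Y\sim\mathcal N(0,I/(1-r))$. By Lemma 3, the law of $Y$ under A is within $o(1)$ of this law.

Under B, the posterior of $w$ is $\mathcal N(rY,rI)$. By (14), any plan $\hat a$ chosen from $Y$ satisfies

$$\hat a^\top w\le r\max_i a_i^\top Y+O_P(1)\le(t-\eta+o_P(1))\sqrt m.$$

The probability of returning a safe plan thus tends to zero. Consequently, the planner returns $\varnothing$ with probability at least $1-\beta-o(1)$.

Under A, plan $\iota$ has level $\kappa+(\delta-t+o_P(1))\omega$. If $\Delta\le(\delta-t-\eta)\omega$ along a subsequence, (2) allows $\varnothing$ with probability at most $\beta+o(1)$. This contradicts the closeness of the two laws of $Y$.

Letting $\eta\downarrow0$ and $r'\downarrow r$ gives $\liminf\Delta_P/\omega\ge\delta(1-r)=\sqrt{r(1-r)}$. Finally, let $r\uparrow\min\{q,1/2\}$. ∎

In particular, a dimension-free margin that is valid at each fixed state, such as that of [4], cannot in general certify a plan selected from the same samples.

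**Example 1.** For $\Sigma=I$ and $n=o(N_s)$, the radius of the confidence ball for the mean in [1, Lemma 1] is $(1+o_P(1))\omega$, whatever the set of plans. The table compares this term alone with Theorem 2, in units of $\omega$.

| Number of plans | Mean term of [1] | Best reformulation | Best planner |
|---|---|---|---|
| $2^{n/4}$ | 1 | 0.541 | 0.455 |
| $2^{n/2}$ | 1 | 0.707 | 0.5 |
| $2^{n}$ | 1 | 0.866 | 0.5 |
| unrestricted | 1 | 1 | 0.5 |

In the last row, no reformulation improves on this term. A planner nevertheless reaches the same back-off with asymptotically one quarter of the samples.

## V. UNRESTRICTED COVARIANCE

When $\Sigma$ is unrestricted, its estimation error is also of order $\omega$. Throughout this section, $N_p=\infty$, the parameters $K,\kappa,\beta$ are fixed, and $n\to\infty$ with $n=o(N_s)$. We write $\hat\Sigma_k$ for the full sample covariance of face $k$.

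**Lemma 4.** *Fix $\eta>0$ and put $\ell=\kappa+(\sqrt{1+\kappa^2}+\eta)\omega$. For large $n$, the constraints*

$$\hat\mu_k^\top x_k(p)\ge\ell\,\|\hat\Sigma_k^{1/2}x_k(p)\|,\qquad k=1,\dots,K, \tag{15}$$

*form a reformulation with back-off $(\sqrt{1+\kappa^2}+2\eta)\omega$.*

*Proof:* Whiten one face. Then $\hat\mu_k=\mu_k+g/\sqrt{N_s}$ and $\hat\Sigma_k=G^\top G/(N_s-1)$, where $g$ and the $(N_s-1)\times n$ matrix $G$ have independent standard Gaussian entries. A unit vector $x$ satisfying (15) obeys

$$\sqrt{N_s}\,\mu_k^\top x\ge X:=\min_{\|y\|=1}\big(\ell\|Gy\|-g^\top y\big).$$

We use Gordon's inequality [18]. For a standard Gaussian matrix $A$ with $n$ columns, a standard Gaussian vector $\zeta$, and a compact set $U$ of vectors of norm $R$, it gives

$$\mathbb E\min_{\|y\|=1}\max_{u\in U}u^\top Ay\ge\mathbb E\max_{u\in U}u^\top\zeta-R\sqrt n.$$

Let $A$ be $G$ with the row $g^\top$ appended, and let $U=\{(\ell v,-1):\|v\|=1\}$. Then $\mathbb EX\ge\ell\sqrt{N_s-2}-\sqrt{(1+\ell^2)n}$. Since $X$ is $\sqrt{1+\ell^2}$-Lipschitz in $A$ and $\ell\to\kappa$, Gaussian concentration gives $\Pr(X\ge\kappa\sqrt{N_s})\to1$. This proves (R1).

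For a fixed plan, the standardized errors of the mean and standard deviation are $O_P(N_s^{-1/2})=o_P(\omega)$, which proves (R2). ∎

For the lower bound we again give the data two explanations. In the environments of Section IV-A, an orthogonal transformation of the samples turns the informative data into independent vectors

$$Y\sim\mathcal N(w,V),\qquad e_2,\dots,e_{N_s}\sim\mathcal N(0,V).$$

We use the following prior. Let $N_sV$ be standard Wishart with $N_s$ degrees of freedom, and let $w=V^{1/2}g_0$ for an independent standard Gaussian $g_0$. The usual singular value bounds [19] give $\|V-I\|=O_P(\omega)$.

**Lemma 5.** *There is a second random environment $(w',V')$ with the same joint law with the data as $(w,V)$, such that every unit vector $a$ determined by $(w,V)$ satisfies*

$$a^\top w'=o_P(\sqrt m),\qquad a^\top V'a=1+o_P(\omega).$$

*Proof:* Write $Y=V^{1/2}(g_0+g)$, and put $e_1=Y/\sqrt2$ and $\zeta=(g_0-g)/\sqrt2$. Given $V$, the vectors $e_1,\dots,e_{N_s}$ are i.i.d. $\mathcal N(0,V)$. The standard Gaussian $\zeta$ is independent of them and of $V$, and

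$$w=Y/2+V^{1/2}\zeta/\sqrt2.$$

The matrix $S=N_s^{-1}\sum_ie_ie_i^\top$ equals $V^{1/2}WV^{1/2}$, where $W$ is an independent copy of $V$. Let $O$ be the orthogonal polar factor of $V^{1/2}W^{1/2}$, and define

$$V'=OWO^\top,\qquad w'=Y/2-(V')^{1/2}\zeta/\sqrt2.$$

The pair $(V',S)$ is the conjugate by $O$ of $(W,W^{1/2}VW^{1/2})$, and the latter has the law of $(V,S)$. The laws of both pairs are invariant under conjugation by a fixed orthogonal matrix. Conjugating by an independent Haar matrix therefore shows that the laws are equal.

Given $S$, the data are independent of $V$ by sufficiency, and $V'$ is a function of $(V,S)$. Together with the symmetry of $\zeta$, this proves the equality of the joint laws.

All of $V$, $W$ and $O$ are $I+O_P(\omega)$ in operator norm. Hence $\|V'-W\|=O_P(\omega^2)$ and $\|w'-g\|=O_P(\omega\sqrt m)$. Since $a$ is independent of $g$, the first estimate follows.

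The contribution of $e_1$ to $W$ has norm $O_P(\omega^2)$, and the other $N_s-1$ contributions are independent of $a$. Thus $a^\top Wa=1+O_P(\omega^2+N_s^{-1/2})$, which gives the second estimate. ∎

**Theorem 3.** *Let Assumption 1 hold with unrestricted $\Sigma$ and $N_p=\infty$. Fix $K,\kappa$ and $\beta<1/2$, and let $n\to\infty$ with $n=o(N_s)$. Then*

$$\Delta_R=\big(\sqrt{1+\kappa^2}+o(1)\big)\sqrt{\frac n{N_s}}.$$

*If $\beta\le1/4$, then also*

$$\tfrac12\max\{1,(1-\beta)\kappa\}-o(1)\ \le\ \Delta_P/\omega\ \le\ \sqrt{1+\kappa^2}+o(1).$$

*Proof:* Both upper bounds follow from Lemma 4, applied with $\beta/2$.

*Lower bound for reformulations.* Take a finite $1/m$-net of the unit sphere as the set of plans, and use the prior above. The matrix $Z=(I-V)/\omega$ has norm $O_P(1)$, and its spectral distribution converges to the semicircle law $\sigma$ on $[-2,2]$ [20]. Put $s=\kappa/\sqrt{1+\kappa^2}$ and

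$$\phi(y)=\frac{\sqrt{1-s^2}}{1-sy+s^2}=\sqrt{1-s^2}\sum_{j\ge0}s^jU_j(y/2),\qquad |y|\le2.$$

Here the Chebyshev polynomials $U_j(y/2)$ are orthonormal for $\sigma$. Their three-term recurrence gives

$$\int\phi^2\,d\sigma=1,\qquad\int\phi\,d\sigma=\sqrt{1-s^2},\qquad\int y\,\phi^2\,d\sigma=2s.$$

Extend $\phi$ to a bounded, continuous, positive function on $\mathbb R$. Let $a$ be the net point nearest to $\phi(Z)g_0/\|\phi(Z)g_0\|$. Since $g_0$ is independent of $Z$, concentration of Gaussian quadratic forms gives

$$a^\top w/\sqrt m=\sqrt{1-s^2}+o_P(1),\qquad a^\top Va=1-(2s+o_P(1))\omega.$$

Note that $\sqrt{1-s^2}+\kappa s=\sqrt{1+\kappa^2}$. By (13), plan $a$ has level $\kappa+(\sqrt{1+\kappa^2}-t+o_P(1))\omega$ in the environment $(w,V)$. If $\Delta\le(\sqrt{1+\kappa^2}-2t)\omega$ along a subsequence, (R2) retains it with probability at least $1-\beta-o(1)$.

By Lemma 5 and (13), the same plan is unsafe in $(w',V')$ with probability tending to one. By (R1), it is retained with probability at most $\beta+o(1)$. This is a contradiction, and we let $t\downarrow0$.

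*Lower bound for planners.* The constant $1/2$ follows from Theorem 2. For the other term we use the second-moment argument for spiked covariances [21].

Take the plans $a\in\{\pm m^{-1/2}\}^m$ and set $w=0$. If $V=I$, all plans are unsafe, so a plan is returned with probability at most $\beta$. If $V=I-b\,aa^\top$ with $b=(1-\beta)\sqrt{m/N_s}$, then plan $a$ has level $\kappa+((1-\beta)\kappa/2-t+o(1))\omega$. A back-off of at most $((1-\beta)\kappa/2-2t)\omega$ would force a plan to be returned with probability at least $1-\beta$.

Average these alternatives uniformly over $a$. With $a,a'$ independent and uniform, the likelihood ratio against $V=I$ has second moment

$$\mathbb E\big(1-b^2(a^\top a')^2\big)^{-N_s/2}\le\mathbb E\exp\Big(\frac{(1-\beta)^2\,m(a^\top a')^2}{2(1-b^2)}\Big)\le\Big(1-\frac{(1-\beta)^2}{1-b^2}\Big)^{-1/2}.$$

The last step uses that the even moments of $\sqrt m\,a^\top a'$ are at most those of a standard Gaussian. For large $n$ the bound is at most $\beta^{-1/2}$. Cauchy–Schwarz then gives $(1-\beta)^2\le\sqrt\beta$, which is false for $\beta\le1/4$. Letting $t\downarrow0$ completes the proof. ∎

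**Example 2.** The case study of [1] has $\epsilon=0.05$ and $K=40$, so $\kappa\approx3.02$. At these values and $\beta=10^{-3}$, the optimal constant for reformulations is about $3.18$, and no planner can reduce it by more than a factor of $2.11$. These are high-dimensional constants and do not predict the gain at the dimension $n=3$ of that study.

## VI. CONCLUSIONS

We found the worst-case back-off needed to plan from Gaussian samples in high dimension. For known or diagonal covariance, in the regime of Theorem 2, the constants are exact for both reformulations and planners, and they differ by a factor of two when the set of plans is unrestricted. For unrestricted covariance and $n=o(N_s)$, constraint (15) is an asymptotically minimax reformulation, and it preserves the mixed-integer second-order cone form of [1]. Two questions remain open: the exact constant for planners under unrestricted covariance, and whether the gain of Theorem 1 can be obtained at a computational cost comparable to solving the original program.
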